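# Worst-Case Efficiency of the Doubly Robust Mann-Whitney-Wilcoxon Rank Sum Test When Compared with the Doubly Robust t-Test

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A standard argument for the Mann-Whitney-Wilcoxon rank sum test (MWWRST) is that its Pitman efficiency relative to the t-test never falls below 0.864. Doubly robust versions of the MWWRST are now available for causal inference, including that of Chen et al. (2024). Their natural competitor is the doubly robust test for a difference in means. Existing efficiency guarantees either leave the t-test unadjusted or rank residuals, which changes the estimand.

In this paper, we show that the classical guarantee fails for this comparison, even in randomized trials, and we find what replaces it. Let $r$ be the fraction of rank variance that the covariates leave unexplained. Over all outcome distributions, the worst-case efficiency in a randomized trial lies between $0.838\,r^{2/3}$ and $0.864\,r^{2/3}$. Confounding multiplies the lower bound by $K^{-2/5}$, where $K$ measures the variation of the inverse probability weights. Neither exponent can be improved.

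For additive outcome models with the two standard links, we find the worst case exactly. It is $(\pi^2/8)r^{1/3}$ for the logit link in randomized trials, and $(3/\pi)\{K^{-1}r^{1/3}+(1-K^{-1})r^{2/3}\}$ for the probit link under confounding.

**KEYWORDS**

Covariate Adjustment, Functional Response Models, Hodges-Lehmann Bound, Mean Rank, Pitman Efficiency, Total Positivity

## 1. Introduction

Investigators who expect skewed outcomes or outliers often replace the two-sample t-test with the Mann-Whitney-Wilcoxon rank sum test (MWWRST). Hodges and Lehmann (1956) [1] showed that this choice risks little. Against shift alternatives, the asymptotic relative efficiency (ARE) of the MWWRST can be arbitrarily large and is never below $108/125=0.864$.

Wu et al. (2014) [2] adapted the MWWRST to observational data by inverse probability weighting. Mao (2018) [3] and Zhang et al. (2019) [4] gave locally efficient, doubly robust estimators. Chen et al. (2024) [5] developed inference for such an estimator through functional response models (FRM), in which the comparison of two subjects' outcomes is regressed on the covariates of both. An analyst who can fit these models can also adjust a comparison of means. This raises the question of how much efficiency is risked by choosing ranks when both tests are adjusted. Three earlier results are close to this question.

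Lou et al. (2026) [6] derived the ARE of a linearly calibrated MWWRST in randomized trials, relative to the unadjusted t-test. The t-test also gains from covariates, however. If they explain a fraction $R^2$ of the outcome variance, applying the classical bound in this way guarantees an efficiency of only $0.864(1-R^2)$ against the adjusted t-test.

Ghosh et al. (2021) [7] proved that the bound 0.864 holds when a rank estimator computed from regression residuals is compared with a regression-adjusted difference in means. Ranking residuals is suited to estimating a constant shift. It does not estimate the Mann-Whitney parameter, and it does not test the equality of mean ranks considered in [5].

Mao (2022) [8] studied the ARE of the MWWRST under noncompliance and showed that it depends on whether the compliers lie where the outcome density is high. There the efficiency changes because only part of the population responds to treatment. In our setting every subject has the same effect, and the change is caused by adjustment.

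In this paper, we bound the ARE in terms of the unexplained fraction $r$ of rank variance, which can be computed from the FRM. For randomized trials the bound is within about 3% of the worst case at every $r$. We also replace the order $1-R^2$ above by the correct order $(1-R^2)^{2/5}$, find the order of the loss due to confounding, and obtain exact worst cases for the logit and probit links.

Section 2 derives the ARE. Section 3 gives bounds that require no model for the outcome distribution, and Section 4 treats additive models. Section 5 evaluates the results numerically, and Section 6 describes what remains open. The theorems are proved in the Appendix.

## 2. Relative Efficiency for Doubly Robust Mann-Whitney-Wilcoxon Rank-sum Test

Consider $n$ independent and identically distributed subjects with covariates $\mathbf w_i$, treatment indicators $z_i$ and potential outcomes $(y_{i1},y_{i0})$, where $(y_{i1},y_{i0})\perp z_i\mid\mathbf w_i$. Write $\pi_i=\pi(\mathbf w_i)=E(z_i\mid\mathbf w_i)$. A $\pi$ with no subscript or argument is the usual constant. For distinct subjects $i$ and $j$, let

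$$\delta=P(y_{i1}\le y_{j0}),\qquad g_{ij}=P(y_{i1}\le y_{j0}\mid\mathbf w_i,\mathbf w_j).$$

The doubly robust MWWRST tests $\delta=1/2$ using the estimator in Section 3.3 of [5]:

$$\widehat\delta=\frac1{n(n-1)}\sum_{i\ne j}\left[\frac{z_i(1-z_j)}{\pi_i(1-\pi_j)}\{I(y_{i1}\le y_{j0})-g_{ij}\}+g_{ij}\right].\tag{1}$$

With $m_{ik}=E(y_{ik}\mid\mathbf w_i)$, the doubly robust t-test uses the augmented weighting estimator [9]:

$$\widehat\theta=\frac1n\sum_{i=1}^n\left[m_{i0}-m_{i1}+\frac{1-z_i}{1-\pi_i}(y_{i0}-m_{i0})-\frac{z_i}{\pi_i}(y_{i1}-m_{i1})\right].\tag{2}$$

We evaluate both estimators at the true nuisance functions. As usual for doubly robust estimators, fitting correctly specified smooth parametric models gives the same limiting distributions.

Write $y$ for a generic $y_{i0}$, with distribution function $F$ and density $f$. Let

$$B=\int f^2,\qquad s^2=Var(y\mid\mathbf w),\qquad v=Var(F(y)\mid\mathbf w),\qquad\lambda=\frac1{\pi(\mathbf w)\{1-\pi(\mathbf w)\}}.$$

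A *design* is a distribution of $(\mathbf w,y)$ together with a propensity score. We summarize it by

$$r=12E(v),\qquad 1-R^2=\frac{E(s^2)}{Var(y)},\qquad K=\frac{\operatorname{ess\,sup}\lambda}{\operatorname{ess\,inf}\lambda}.$$

Throughout, we assume that $B$, $Var(y)$ and $K$ are finite and that $r>0$. A randomized control trial (RCT) has a constant propensity score, so $K=1$. If all propensity scores lie in $[\eta,1-\eta]$, then $K\le1/\{4\eta(1-\eta)\}$.

**Theorem 1.** Let $y_{i1}=y_{i0}-t/\sqrt n$. Then

$$\sqrt n\,(\widehat\delta-\tfrac12)\to_dN\big(tB,\,E(\lambda v)\big),\qquad\sqrt n\,\widehat\theta\to_dN\big(t,\,E(\lambda s^2)\big).$$

The Pitman efficiency of the first test relative to the second is therefore

$$\mathrm{ARE}=B^2\,\frac{E(\lambda s^2)}{E(\lambda v)}.\tag{3}$$

The variances in Theorem 1 are the known semiparametric bounds [3, 4, 9]. Thus the losses found below cannot be removed by choosing another regular estimator of $\delta$ in the nonparametric model. Without covariates, (3) is the classical expression $12B^2Var(y)$.

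Since $Var(F(y))=1/12$, we have $r\le1$. In an RCT, $r$ is the ratio of the adjusted to the unadjusted variance of the rank statistic, a quantity studied by Li et al. (2023) [10]. It is determined by the FRM, because under no treatment effect

$$r=8\,E(g_{12}\,g_{23}\,g_{31}).\tag{4}$$

This is a population form of the circular triad formula of Kendall and Babington Smith (1940) [11].

## 3. Efficiency Bounds for Arbitrary Outcome Distributions

We first give the basic inequality. We then use it to separate the effects of prediction and confounding.

### *3.1. Bound Based on Unexplained Rank Variance*

Let

$$\kappa=\left(\tfrac35\right)^{10/3}\pi^{4/3}=0.8382\ldots,\qquad r_\lambda=\frac{12\{E(\lambda v)\}^2}{E(\lambda^2v)}.$$

In an RCT, $r_\lambda=r$.

**Theorem 2.**

1. Every design satisfies $\mathrm{ARE}\ge\kappa\,r_\lambda^{2/3}$.
2. For each $r\in(0,1]$, the infimum over RCT designs with this value of $r$ satisfies

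$$\kappa\,r^{2/3}\le\inf\mathrm{ARE}\le0.864\,r^{2/3}.$$

In particular, no positive constant bounds the ARE from below, even without confounding. The unfavorable designs contain a subgroup whose outcomes are tightly clustered and unpredictable, while the other outcomes are widely spread and well predicted. Noise within the cluster is small on the outcome scale, but it reorders the whole subgroup.

The constant $\kappa$ cannot be replaced by 0.864, even at $r=1$. Let $y$ have the parabolic density $\frac34(1-y^2)_+$, which attains the classical bound. Let $\chi(y)$ be a small nonzero multiple of the residual from regressing $y$ on $1$ and $F(y)$, and define $w=\pm1$ by $P(w=1\mid y)=\{1+\chi(y)\}/2$. Then $E(F(y)\mid w)$ is constant and $E(y\mid w)$ is not. Hence $r=1$, and in an RCT $\mathrm{ARE}=0.864(1-R^2)<0.864$.

### *3.2. Bound Based on Overlap*

**Theorem 3.** Every design satisfies

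$$\mathrm{ARE}\ge\kappa\,K^{-2/5}\max\left\{r^{2/3},\,(1-R^2)^{2/5}\right\}.\tag{5}$$

All three exponents are best possible:

1. For every $r\in(0,1/8]$ and $K\ge1$, some design with these values has $\mathrm{ARE}\le7K^{-2/5}r^{2/3}$.
2. For every $K\ge1$, there are designs with $R^2$ arbitrarily close to 1 and $\mathrm{ARE}\le90K^{-2/5}(1-R^2)^{2/5}$.

### *3.3. Bound Based on the Marginal Density*

Large losses require a marginal density with a high peak. If $f$ is bounded, then $F$ is Lipschitz and $v\le\|f\|_\infty^2s^2$. Thus, for any covariates and propensity score,

$$\mathrm{ARE}\ge\left(B/\|f\|_\infty\right)^2.\tag{6}$$

This is the exact infimum for a given continuous or log-concave $f$. To approach it, let the covariate reveal $y$ except on a short interval where $f$ is close to its supremum.

For normal $f$, the bound is $1/2$. For log-concave $f$, the function $f\circ F^{-1}$ is concave and nonnegative, so $B=\int_0^1f\circ F^{-1}\ge\|f\|_\infty/2$. The worst case over log-concave densities is therefore $1/4$, the value given by the exponential density.

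## 4. Exact Bounds for Functional Response Models

The FRM of [5], a form of probabilistic index model [12], is motivated there by a regression with additive errors:

$$y=m(\mathbf w)+\epsilon,\qquad\epsilon\perp\mathbf w,\qquad E(\epsilon)=0,\quad Var(\epsilon)=\sigma^2.\tag{7}$$

Assume that $\epsilon$ has a square-integrable density $h$, and let $G$ be the distribution function of $\epsilon_1-\epsilon_2$. Under no treatment effect, $g_{ij}=G\{m(\mathbf w_j)-m(\mathbf w_i)\}$, so $G^{-1}$ is the link. Normal errors give the probit link, and extreme value errors give the logit link. Without covariates, the ARE is

$$e_0=12\sigma^2G'(0)^2,$$

which equals $3/\pi$ for the probit link and $\pi^2/8$ for the logit link.

Fix the error distribution. Let $e(r,K)$ be the infimum of the ARE over designs of the form (7) with the given $r$ and weight ratio at most $K$. We call $G$ *totally positive* if all minors of $[G(x_j-x_l)]_{j,l}$ are nonnegative whenever $x_1<\dots<x_N$.

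**Theorem 4.** Let $G$ be totally positive. Then $e(r,1)=e_0\,r^{1/3}$ for all $r\in(0,1]$ if and only if

$$G'(a)\ge4G'(0)\,G(a)\,G(-a)\quad\text{for all }a.\tag{8}$$

The logit and probit links are totally positive and satisfy (8). For the logit link, every RCT design satisfies

$$\frac{\pi^2}8\,r^{1/3}\;\le\;\mathrm{ARE}=\frac{\pi^2}4\,\frac{\{E(g_{12}g_{21})\}^2}{E(g_{12}g_{23}g_{31})}\;\le\;\frac{\pi^2}8.\tag{9}$$

Thus, under the logit link, adjusting both tests can only reduce the advantage of ranks. The next result allows confounding and other error distributions.

**Theorem 5.** For $r\in(0,1]$ and $K\ge1$, let

$$\Psi(r,K)=\frac1K\,r^{1/3}+\left(1-\frac1K\right)r^{2/3}.$$

1. For every error distribution as above, $\frac14\Psi(r,K)\le e(r,K)\le e_0\Psi(r,K)$.
2. For normal errors, $e(r,K)=\frac3\pi\Psi(r,K)$.

Additivity therefore helps in two ways. In an RCT, it improves the exponent from $2/3$ to $1/3$. Under confounding, it gives a bound of order $r^{2/3}$ however large $K$ is, which by Theorem 3 is impossible for arbitrary outcome distributions.

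## 5. Application

The numbers in this section are evaluations of the preceding formulas.

### *5.1. Size of the Guarantees*

Table 1 lists the bounds for several values of $r$. When covariates explain half of the rank variance in an RCT, the worst-case efficiency is between 0.528 and 0.544. Under the logit link, the rank test is guaranteed to be at least as efficient as the t-test in an RCT exactly when $r\ge(8/\pi^2)^3\approx0.533$.

Normally distributed covariate effects are far from the worst case. If $m(\mathbf w)$ and $\epsilon$ are both normal, then $r=1-(6/\pi)\arcsin(R^2/2)$, and in an RCT $\mathrm{ARE}=(3/\pi)(1-R^2)/r$. At $R^2=1/2$ this is 0.923, compared with guarantees of 0.767 from Theorem 4 and 0.635 from Theorem 3.

### *5.2. An Outcome with a Floor*

Consider a hypothetical physical activity outcome. Half of the subjects are known at baseline to be inactive, and their outcomes are uniform on $[0,1]$. The others have outcomes uniform on $[1,11]$, and a baseline measurement identifies the unit interval containing the outcome. Then $B=0.275$, $Var(y)=11.77$, $r=0.126$ and $R^2=0.993$.

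Without adjustment, the MWWRST is 10.7 times as efficient as the t-test in an RCT. With both tests adjusted, its efficiency is 0.60. If the propensity score is 0.1 for inactive subjects and 0.5 for the others, the efficiency falls to 0.41. With strongly prognostic covariates, a skewed marginal distribution can thus point to the less efficient test.

## 6. Discussion

We have shown that the efficiency guarantee for the doubly robust MWWRST depends on how well the covariates predict ranks, and we have determined the form of this dependence. By (4), the guarantee can be assessed from an outcome model fitted to control data when a study is planned.

Two constants remain undetermined. Theorem 2 leaves a gap of about 3%, and the constant $1/4$ in Theorem 5 is crude. We conjecture that the latter can be replaced by 0.864 when $K=1$. Our results concern continuous outcomes, shift alternatives and correctly specified nuisance models. They do not cover efficiency under a misspecified outcome model.

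## Appendix A

We prove the theorems in the order stated.

### 1. Proof of Theorem 1 and of (4)

Put $\theta=t/\sqrt n$. The difference $y_{10}-y_{20}$ has a continuous density that is bounded by $B$ and equals $B$ at 0. Hence $\sqrt n(\delta-\frac12)\to tB$.

Let $q_\theta(i,j)$ be the summand in (1). It is bounded, and $q_\theta\to q_0$ in $L^2$ because $F$ is continuous. The U-statistic with kernel $q_\theta-q_0$ has variance at most $2E(q_\theta-q_0)^2/n=o(1/n)$. It therefore suffices to apply the central limit theorem for U-statistics to $q_0$.

Let $O_i=(\mathbf w_i,z_i,y_{i0})$, $\bar F_i=E(F(y_{i0})\mid\mathbf w_i)$ and $\xi_i=F(y_{i0})-\bar F_i$. Then

$$E\{q_0(i,j)\mid O_i\}=1-\bar F_i-\frac{z_i}{\pi_i}\xi_i,\qquad E\{q_0(j,i)\mid O_i\}=\bar F_i+\frac{1-z_i}{1-\pi_i}\xi_i.$$

The influence function is $d_i\xi_i$, where $d_i=(1-z_i)/(1-\pi_i)-z_i/\pi_i$, and its variance is $E(\lambda v)$. Also $\widehat\theta-\theta=n^{-1}\sum_id_i(y_{i0}-m_{i0})$, whose summands have variance $E(\lambda s^2)$. This proves Theorem 1.

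At $\theta=0$ we have $g_{ij}+g_{ji}=1$ almost surely, and so

$$g_{12}g_{23}g_{31}+g_{21}g_{32}g_{13}=1-g_{21}g_{31}-g_{12}g_{32}-g_{13}g_{23}.$$

Taking expectations and using $E\{F(y)^2\}=1/3$ gives $2E(g_{12}g_{23}g_{31})=1-3E(\bar F_1^2)=3E(v)$. This is (4). ∎

### 2. Proof of Theorem 2

#### 2.1. An integral inequality

The following is a case of an inequality of Sz.-Nagy (1941) [13]. We include a proof to fix the constant.

**Lemma.** Let $\psi\ge0$ be absolutely continuous on $[0,1]$, with $\psi(0)=\psi(1)=0$, $\int\psi=C>0$ and $\int(\psi')^2\le D$. Then $J=\int\sqrt\psi$ satisfies

$$J^2\ge\sqrt\kappa\;C\,(12C^2/D)^{1/3}.$$

*Proof.* Let $c=(\max\psi)^{1/2}$ and $\Theta(x)=(c\sqrt x-x)^{1/2}$ for $0\le x\le c^2$. Since $\psi$ travels from 0 to $c^2$ and back,

$$\int_0^1|\psi'|\,\Theta(\psi)\ge2\int_0^{c^2}\Theta(x)\,dx=4c^3\int_0^1u\sqrt{u(1-u)}\,du=\frac{\pi c^3}4.$$

By the Cauchy-Schwarz inequality, the left side is at most $\{D(cJ-C)\}^{1/2}$. Rearranging and applying the arithmetic-geometric mean inequality gives

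$$J\ge5\cdot\frac C{5c}+\frac{\pi^2c^5}{16D}\ge6\left\{\left(\frac C5\right)^5\frac{\pi^2}{16D}\right\}^{1/6}.$$

Hence $J^6\ge(3/5)^5\pi^2C^3(12C^2/D)$, and $(3/5)^5\pi^2=\kappa^{3/2}$. ∎

#### 2.2. Lower bound

Let $U=F(y)$, which is uniform on $[0,1]$, and let $\xi=U-E(U\mid\mathbf w)$. Define

$$\psi(u)=E\{\lambda\,\xi\,I(U>u)\}=E\big[\lambda\,Cov\{U,I(U>u)\mid\mathbf w\}\big].$$

Two nondecreasing functions of one random variable have nonnegative covariance, so $\psi\ge0$. Since $E(\lambda\xi)=0$, we have $\psi(0)=\psi(1)=0$. Also $\psi$ is absolutely continuous, with $\psi'(u)=-E(\lambda\xi\mid U=u)$. Fubini's theorem and Jensen's inequality give

$$\int_0^1\psi=E(\lambda\xi U)=E(\lambda v),\qquad\int_0^1(\psi')^2\le E(\lambda^2\xi^2)=E(\lambda^2v).$$

For each $x$, the events $\{U>F(x)\}$ and $\{y>x\}$ agree almost surely. Therefore

$$L:=\int_{\mathbb R}\psi(F(x))\,dx=\int_{\mathbb R}E\big[\lambda\xi\{I(y>x)-I(0>x)\}\big]\,dx=E(\lambda\xi y).$$

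By the Cauchy-Schwarz inequality,

$$\left(\int_0^1\sqrt\psi\right)^2=\left(\int_{\mathbb R}\sqrt{\psi(F(x))}\,f(x)\,dx\right)^2\le BL.$$

The Lemma now yields

$$BL\ge\sqrt\kappa\;E(\lambda v)\,r_\lambda^{1/3}.\tag{10}$$

Finally, $L=E[\lambda\xi\{y-E(y\mid\mathbf w)\}]$, so $L^2\le E(\lambda v)E(\lambda s^2)$. By (3) and (10),

$$\mathrm{ARE}\ge\frac{B^2L^2}{\{E(\lambda v)\}^2}\ge\kappa\,r_\lambda^{2/3}.$$

#### 2.3. Upper bound

Consider strata $j\ge1$, identified by the covariate, with probabilities $p_j$ and weights $\lambda_j$. In stratum $j$, let $y$ have a parabolic density with standard deviation $\sigma_j$. The integral of the square of this density is $A/\sigma_j$, where $12A^2=0.864$. With the remaining probability, let $y$ be uniform on an interval of length $\ell$ and be revealed exactly by the covariate. Choose all the supports to be disjoint.

Within stratum $j$, $F(y)$ is uniform on an interval of length $p_j$, so $v=p_j^2/12$. Thus $r=\sum p_j^3$, and as $\ell\to\infty$,

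$$\mathrm{ARE}\to0.864\,\frac{\big(\sum p_j^2/\sigma_j\big)^2\sum\lambda_jp_j\sigma_j^2}{\sum\lambda_jp_j^3}.\tag{11}$$

For an RCT with one such stratum, of probability $r^{1/3}$, the limit is $0.864\,r^{2/3}$. ∎

### 3. Proof of Theorem 3

#### 3.1. Lower bound

Let $\lambda_0=\operatorname{ess\,inf}\lambda$, $x=12E(\lambda v)/\lambda_0$ and $S=12B^2E(s^2)$. Since $\lambda\le K\lambda_0$, we have $r_\lambda\ge x/K$. Theorem 2 and (3) give, respectively,

$$\mathrm{ARE}\ge\kappa(x/K)^{2/3},\qquad\mathrm{ARE}\ge S/x.$$

Raising these to the powers $3/5$ and $2/5$ and multiplying gives $\mathrm{ARE}\ge\kappa^{3/5}(S/K)^{2/5}$.

Theorem 2, applied to the same distribution of $(\mathbf w,y)$ with a constant propensity score, gives $S\ge\kappa r^{5/3}$. The classical bound [1] gives $S\ge0.864(1-R^2)\ge\kappa(1-R^2)$. This proves (5).

#### 3.2. Sharpness

Every value $\lambda\ge4$ corresponds to a propensity score. In both constructions, $\lambda=4$ except on one stratum, where $\lambda=4K$.

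For the first claim, use two strata in (11):

$$(p_1,\sigma_1,\lambda_1)=(p,1,4),\qquad(p_2,\sigma_2,\lambda_2)=(pK^{-1/5},K^{-2/5},4K).$$

Choose $p$ so that $p^3(1+K^{-3/5})=r$. Since $r\le1/8$, we have $p_1+p_2\le1$. The limit in (11) is $6.912\,p^2/(1+K^{2/5})$, which is less than $7K^{-2/5}r^{2/3}$.

For the second claim, take an integer $N\ge1$ and let $p=\frac12(KN^2)^{-1/5}$. In a stratum with probability $p$ and weight $4K$, let $y$ be uniform on $[-p^2,0]$. Otherwise let $y$ be uniform on $[0,1]$, with the covariate identifying which of $N$ equal subintervals contains it. Then $B\le2$, and

$$\mathrm{ARE}\le4\,\frac{Kp^5+N^{-2}}{Kp^3}=33\,(KN^2)^{-2/5}.$$

Also $1/(24N^2)\le E(s^2)\le1/(6N^2)$ and $1/24\le Var(y)\le1/2$. Hence $1/(12N^2)\le1-R^2\le4/N^2$. The claim follows because $33\cdot12^{2/5}<90$. ∎

### 4. Proof of Theorem 4

Write $M=m(\mathbf w)$, with subscripts denoting independent copies. Under (7), $G'$ is continuous, $G'(0)=\int h^2$ and $B=E\{G'(M_1-M_2)\}$. Put $b=B/G'(0)$. When $K=1$, (3) becomes

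$$\mathrm{ARE}=e_0\,b^2/r.\tag{12}$$

#### 4.1. Least favorable designs

This step applies to every error distribution and every $K$. Let $M=0$ and $\lambda=4K$ with probability $p$. Otherwise let $M$ be uniform on $[\ell,2\ell]$ and $\lambda=4$. Then $f=ph+(1-p)f_\ell$, where $f_\ell\le1/\ell$.

As $\ell\to\infty$, we have $B\to p^2\int h^2$. The second component of $F$ is $1/\ell$-Lipschitz, so it changes $\sqrt v$ by at most $\sigma/\ell$. It follows that $v\to p^2/12$ on $\{M=0\}$, and $v\to0$ uniformly on $\{M\ge\ell\}$. These limits are uniform in $p$. Therefore $r\to p^3$ and

$$\mathrm{ARE}\to e_0\,\frac{p^4(Kp+1-p)}{Kp^3}=e_0\Psi(p^3,K).$$

For fixed $\ell$, $r$ is continuous in $p$. A prescribed $r\in(0,1)$ is thus attained exactly along a sequence $p_\ell\to r^{1/3}$. For $r=1$, take $M$ constant. We conclude that

$$e(r,K)\le e_0\Psi(r,K).\tag{13}$$

#### 4.2. Sufficiency of (8)

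Let $\tau=4E(g_{12}g_{21})$. First suppose that $M$ takes values $x_1<\dots<x_N$ with probabilities $p_1,\dots,p_N$, and set $T_{jl}=2G(x_j-x_l)p_l$. All minors of $T$ are nonnegative. By the Gantmacher-Krein theorem [14, Chapter 5], such a matrix has only real, nonnegative eigenvalues $\mu_1,\dots,\mu_N$. Taking traces of $T$, $T^2$ and $T^3$ and using (4) gives

$$\sum\mu_j=1,\qquad\sum\mu_j^2=\tau,\qquad\sum\mu_j^3=r.$$

The Cauchy-Schwarz inequality and the bound $\max_j\mu_j\le\sqrt\tau$ now give

$$\tau^2\le r\le\tau^{3/2}.\tag{14}$$

Since $G$ is bounded and continuous, (14) extends to every distribution of $M$ by weak approximation.

Condition (8) implies $b\ge\tau$, and hence

$$b\ge r^{2/3}.\tag{15}$$

By (12), $\mathrm{ARE}\ge e_0r^{1/3}$. Together with (13), this gives $e(r,1)=e_0r^{1/3}$.

#### 4.3. Necessity of (8)

Let $M=a$ with probability $p$, and $M=0$ otherwise. Direct calculation gives

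$$r=1-3p(1-p)\{1-4G(a)G(-a)\},\qquad b=1-2p(1-p)\{1-G'(a)/G'(0)\}.$$

By (12), the bound $\mathrm{ARE}\ge e_0r^{1/3}$ says that $b^{3/2}\ge r$. Comparing derivatives at $p=0$ yields (8).

#### 4.4. The two links

All the statements are invariant to the scale of $\epsilon$. For the logit link, $G(x-x')=e^x/(e^x+e^{x'})$ is totally positive by Cauchy's determinant formula. Also $G'(a)=G(a)G(-a)$, so (8) is an equality and $b=\tau$. Now (9) follows from (4), (12) and (14).

For the probit link, $\Phi(x-x')=\int I(u\le x)\phi(u-x')\,du$ is a composition of two totally positive kernels and is therefore totally positive [15]. With $Z_1,Z_2$ independent standard normal variables,

$$4\Phi(x)\Phi(-x)=P\{\max(|Z_1|,|Z_2|)>|x|\}\le P(Z_1^2+Z_2^2>x^2)=e^{-x^2/2}.$$

This is (8). ∎

### 5. Proof of Theorem 5

The upper bounds are given by (13). For the lower bounds, suppose that $v\le\bar v$ for a constant $\bar v$. Then

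$$E(\lambda)\ge\frac{E(\lambda v)}{\bar v}+\lambda_0\left\{1-\frac{E(v)}{\bar v}\right\},\qquad\lambda_0\ge\frac{E(\lambda v)}{K\,E(v)}.$$

Substituting in (3), with $s^2=\sigma^2$, gives

$$\mathrm{ARE}\ge\frac1K\cdot\frac{12\sigma^2B^2}r+\left(1-\frac1K\right)\frac{\sigma^2B^2}{\bar v}.\tag{16}$$

#### 5.1. Arbitrary errors

Let $X=M_1-M_2$ and $\Delta=\epsilon_1-\epsilon_2$, which are independent and symmetric. If $Q$ is the quantile function of $\epsilon$, then

$$E|\Delta|=2\int_0^1(2u-1)Q(u)\,du\le2\sigma/\sqrt3.$$

Apply (10) with a constant weight, which cancels. This gives $BL_0\ge\sqrt\kappa\,r^{4/3}/12$, where

$$L_0=E\{\epsilon F(y)\}=\tfrac14E\{\Delta\operatorname{sgn}(X+\Delta)\}\le\tfrac14E\{|\Delta|\,I(|X|\le|\Delta|)\}.$$

The second equality follows by exchanging the two subjects, and the inequality from the symmetry of $X$.

The density of $X+\Delta$ is at most $B$. Chebyshev's inequality gives $P(|\Delta|\le2.5\sigma)\ge0.68$. By independence, $0.68\,P(|X|\le x)\le2(x+2.5\sigma)B$ for all $x\ge0$. Consequently,

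$$L_0\le\frac{2+5/\sqrt3}{1.36}\,\sigma^2B\le3.6\,\sigma^2B.$$

Since $\sqrt\kappa>0.9$, we obtain

$$12\sigma^2B^2\ge r^{4/3}/4.\tag{17}$$

Next, $\{F(x)-F(x')\}^2\le B|x-x'|$ by the Cauchy-Schwarz inequality. Thus $v\le\frac12B\,E|\Delta|\le\sigma B/\sqrt3$. With $\bar v=\sigma B/\sqrt3$, (17) gives $\sigma^2B^2/\bar v\ge r^{2/3}/4$. Substituting this and (17) in (16) proves the first part.

#### 5.2. Normal errors

Take $\sigma=1$ and let $c(a)=e^{-a^2/4}=G'(a)/G'(0)$, so that $b=E\{c(M_1-M_2)\}$. We show that $v\le b/12$.

The derivative of the bivariate normal distribution function with respect to its correlation is its density [16]. Hence

$$Cov\{\Phi(\epsilon+a),\Phi(\epsilon+a')\}=\int_0^{1/2}\exp\left\{-\frac{a^2+a'^2}{4(1+\rho)}-\frac{\rho(a-a')^2}{4(1-\rho^2)}\right\}\frac{d\rho}{2\pi\sqrt{1-\rho^2}}.\tag{18}$$

Put $\alpha=1/(1+\rho)$. Since $\rho/(1-\rho^2)\ge1-\alpha$, the exponential in (18) is at most

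$$\{c(a)c(a')\}^{\alpha}c(a-a')^{1-\alpha}\le\alpha\,c(a)c(a')+(1-\alpha)\,c(a-a').\tag{19}$$

The value of $v$ at $M=x$ is the expectation of (18) with $a=x-M_1$ and $a'=x-M_2$. The kernel $c$ is positive definite with $c(0)=1$, so $[E\{c(x-M)\}]^2\le b$. The expectation of the right side of (19) is therefore at most $b$, and

$$v\le b\,\frac{\arcsin(1/2)}{2\pi}=\frac b{12}.$$

Taking $\bar v=b/12$ in (16), and using $12\sigma^2B^2=(3/\pi)b^2$ and (15), we obtain

$$\mathrm{ARE}\ge\frac3\pi\left\{\frac{b^2}{Kr}+\left(1-\frac1K\right)b\right\}\ge\frac3\pi\,\Psi(r,K).\qquad∎$$

## References

[1] J. L. Hodges and E. L. Lehmann, The efficiency of some nonparametric competitors of the t-test, *Ann. Math. Statist.* 27 (1956), 324–335.

[2] P. Wu, Y. Han, T. Chen and X. M. Tu, Causal inference for Mann-Whitney-Wilcoxon rank sum and other nonparametric statistics, *Stat. Med.* 33 (2014), 1261–1271.

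[3] L. Mao, On causal estimation using U-statistics, *Biometrika* 105 (2018), 215–220.

[4] Z. Zhang, S. Ma, C. Shen and C. Liu, Estimating Mann-Whitney-type causal effects, *Int. Stat. Rev.* 87 (2019), 514–530.

[5] R. Chen, T. Lin, L. Liu et al., A doubly robust estimator for the Mann Whitney Wilcoxon rank sum test when applied for causal inference in observational studies, arXiv preprint, March 2024.

[6] Z. Lou, J. Shao, T. Ye, T. Wang, Y. Yi and Y. Du, Covariate adjustment for Wilcoxon two sample statistic and test, arXiv:2602.16040 (2026).

[7] A. Ghosh, N. Deb, B. Karmakar and B. Sen, Robustness and efficiency of Rosenbaum's rank-based estimator in randomized trials: a design-based perspective, arXiv:2111.15524 (2021, revised 2026).

[8] L. Mao, On the relative efficiency of the intent-to-treat Wilcoxon-Mann-Whitney test in the presence of noncompliance, *Biometrika* 109 (2022), 873–880.

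[9] J. M. Robins, A. Rotnitzky and L. P. Zhao, Estimation of regression coefficients when some regressors are not always observed, *J. Amer. Statist. Assoc.* 89 (1994), 846–866.

[10] X. Li, S. Li and A. Luedtke, Estimating the efficiency gain of covariate-adjusted analyses in future clinical trials using external data, *J. R. Stat. Soc. B* 85 (2023); arXiv:2104.14752.

[11] M. G. Kendall and B. Babington Smith, On the method of paired comparisons, *Biometrika* 31 (1940), 324–345.

[12] O. Thas, J. De Neve, L. Clement and J.-P. Ottoy, Probabilistic index models, *J. R. Stat. Soc. B* 74 (2012), 623–671.

[13] B. Sz.-Nagy, Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung, *Acta Sci. Math. (Szeged)* 10 (1941), 64–74.

[14] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, 2010.

[15] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[16] R. L. Plackett, A reduction formula for normal multivariate integrals, *Biometrika* 41 (1954), 351–360.

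**Table 1.** Worst-case efficiency of the doubly robust MWWRST relative to the doubly robust t-test. The value $K=25/9$ corresponds to propensity scores in $[0.1,0.9]$.

| $r$ | Any distribution, RCT | Logit, RCT | Probit, RCT | Probit, $K=25/9$ |
|---|---|---|---|---|
| 1 | 0.838 to 0.864 | 1.234 | 0.955 | 0.955 |
| 0.75 | 0.692 to 0.713 | 1.121 | 0.868 | 0.817 |
| 0.5 | 0.528 to 0.544 | 0.979 | 0.758 | 0.658 |
| 0.25 | 0.333 to 0.343 | 0.777 | 0.602 | 0.459 |
| 0.125 | 0.210 to 0.216 | 0.617 | 0.477 | 0.325 |
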